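\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\M}{\mathsf M}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Inf}{\mathcal I}

\begin{document}

\title{The memory needed to match the Vovk-Azoury-Warmuth forecaster:\\
a characterization for every kernel of finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many bits of memory online regression with a given kernel requires. For every kernel of finite rank $d$, the answer is governed by one geometric quantity. Let $d_\varepsilon(r)$ be the least dimension of a subspace that approximates the feature vectors within $\varepsilon$ after fewer than $2^r$ balls of radius $\varepsilon$ are discarded, and put $\M(\varepsilon)=\max_r(r+1)d_\varepsilon(r)$. We prove that $\widetilde O(\M(1/T))$ bits suffice to match the log-determinant regret bound of the Vovk-Azoury-Warmuth forecaster over $T$ rounds within a constant factor. Conversely, for each $\delta>0$ and each sufficiently large polynomial horizon, any randomized, improper forecaster that matches this bound within a factor $K$ needs $\widetilde\Omega(\M(T^{-1/C_\delta})/(Kd^\delta))$ bits. This determines the memory exponent at polynomial horizons with no structural assumption on the feature map. For Mercer kernels of infinite rank we obtain bounds of the form ``effective dimension times entropy''. They show that, for the same eigenvalue decay, the required memory can be linear or quadratic in the effective dimension.
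\end{abstract}

\section{Introduction}\label{sec:1}

In online regression with the quadratic loss, a forecaster receives an input $x_t$, announces $\widehat y_t\in\R$, and then learns the label $y_t\in[-1,1]$. Its regret $R_T(f)$ is its cumulative loss minus that of a function $f$. For comparators from a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with kernel $k$, the benchmark is the Vovk-Azoury-Warmuth (VAW) forecaster \cite{Vovk,AW,GKV}. On every sequence it guarantees
\begin{equation}\label{eq:vaw}
R_T(f)\le\Gamma_T:=1+\ln\det\bigl(I+(k(x_s,x_t))_{s,t\le T}\bigr),\qquad \|f\|_{\mathcal H}\le1.
\end{equation}
For a kernel of rank $d$, that is, for linear regression on $d$ features, $\Gamma_T=O(d\ln T)$. Discounted versions of VAW compete with time-varying comparators \cite{JC}, and the optimal dynamic regret for exp-concave losses in finite dimension is now known up to logarithms \cite{BW,Li}.

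The obstacle to using VAW is its cost. It stores either all past examples or a $d\times d$ matrix. The usual remedies are random features \cite{RR}, subspace approximations and Nystr\"om dictionaries \cite{JGR,RK}, and sketches of the second-order matrix \cite{Luo,CLV}. Our starting point is the work of Rokhlin \cite{Rokhlin}, who runs discounted VAW on random features and lists the reduction of the resulting quadratic cost among the open directions. All these results are upper bounds. They leave open how much of the cost is forced by the kernel itself.

Lower bounds on memory are known for particular data models. Following the work of Raz on parities \cite{Raz}, they were proved for regression with Gaussian covariates \cite{SSV,OpenAI}, one-pass least squares \cite{DKS}, prediction with expert advice \cite{SWXZ,PR}, and convex optimization and feasibility \cite{MSSV,Blanchard,MNS,YB}. In the linear problems, the hard instances are typically built from matrices with independent entries or from uniformly random subspaces. A given kernel offers no such freedom. The adversary must stay in the image of the feature map, which may be a curved manifold or a finite set with no symmetry.

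Our goal is a result that holds for every feature map. Let $\mathcal Z\subset\R^d$ be the set of feature vectors. Let $d_\varepsilon(r)$ be the least dimension of a subspace that approximates $\mathcal Z$ within $\varepsilon$ after fewer than $2^r$ balls of radius $\varepsilon$ are discarded, and put
\begin{equation}\label{eq:M}
\M(\varepsilon)=\max_{r=0,1,2,\dots}(r+1)\,d_\varepsilon(r).
\end{equation}
Denote by $S_K(T)$ the least number of bits with which \eqref{eq:vaw} can be guaranteed in expectation within a factor $K$. We prove that, for every $\delta\in(0,1]$, $K\ge40$ and $T\ge(C_\delta d)^{C_\delta}$,
\begin{equation}\label{eq:main}
\frac{c_\delta\,\M(T^{-1/C_\delta})}{K\,d^{\delta}\ln^4T}\ \le\ S_K(T)\ \le\ C\bigl(1+\M(1/T)\bigr)\ln^2T .
\end{equation}
The constants do not depend on the kernel. The upper bound is attained by storing a suitably encoded dictionary of examples. Thus, up to the losses in \eqref{eq:main}, no other representation of the past is more economical, for any kernel of finite rank. We are not aware of an earlier characterization of this kind.

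The main work is the lower bound, which has three parts.
\begin{itemize}
\item \emph{Hidden functions.} From a set of large dimension and entropy we construct many random linear functions that almost vanish on a common well-conditioned list of inputs. Each of them remains unpredictable given the others.
\item \emph{A static comparator that looks dynamic.} The labels follow a function that changes from phase to phase by one randomly selected hidden function. Each increment almost vanishes on the inputs of all earlier phases, so a single function fits the whole sequence. A forecaster that cannot remember the candidates must nevertheless learn each increment from scratch.
\item \emph{Extraction.} Whenever $\M(\varepsilon)$ is large, $\mathcal Z$ contains a subset on which this construction works and $\Gamma_T$ stays small.
\end{itemize}
The idea that almost orthogonal vectors are expensive to remember comes from \cite{DKS,MSSV}. The random selection is the standard argument for the index problem in one-way communication \cite{KNR}. The algorithm samples its second-order matrix by leverage scores, as in \cite{CMP,CLV}; what we add there is the encoding that leads to \eqref{eq:M}.

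Section~\ref{sec:2} fixes the model and collects standard tools. In Section~\ref{sec:3}, Lemma~\ref{lem:alg} gives the algorithm and Lemmas~\ref{lem:span}--\ref{lem:hard} construct the hard sequence. Theorem~\ref{th:main} proves \eqref{eq:main}, and Theorem~\ref{th:mercer} treats Mercer kernels of infinite rank. Section~\ref{sec:4} states what remains open.

\section{Preliminaries}\label{sec:2}

Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$, and let $\mathcal H$ be its RKHS. The space $\mathcal X$ is standard Borel and all maps are measurable. The kernel has rank at most $d$ if $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for some $\Phi:\mathcal X\to\R^d$. Then $\mathcal Z=\Phi(\mathcal X)$ lies in the Euclidean unit ball, and the unit ball of $\mathcal H$ consists of the functions $\langle u,\Phi(\cdot)\rangle$, $\|u\|\le1$.

For an integer $r\ge0$, $d_\varepsilon(r)$ is the least dimension of a linear subspace $V$ such that
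\[
\{z\in\mathcal Z:\dist(z,V)>\varepsilon\}
\]
is covered by fewer than $2^r$ closed balls of radius $\varepsilon$. If $\mathcal Z$ itself is covered by $\mathcal N$ such balls, then $d_\varepsilon(r)=0$ for $2^r>\mathcal N$. Hence
\begin{equation}\label{eq:Mcover}
\M(\varepsilon)\le d(1+\log_2\mathcal N),
\end{equation}
and for $\varepsilon\le1$ one can always take $\mathcal N\le(3/\varepsilon)^d$.

Throughout, $T\ge2$ and $\ell=\ln T$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ell$. The letters $c,C$ denote positive constants, which are absolute unless a subscript says otherwise.

A \emph{forecaster with $S\ge1$ bits} has a state $\mathsf s_t\in\{0,1\}^S$, with $\mathsf s_1$ fixed, and acts by
\[
\widehat y_t=\mathrm{pred}_t(\mathsf s_t,x_t,\xi),\qquad
\mathsf s_{t+1}=\mathrm{upd}_t(\mathsf s_t,x_t,y_t,\xi).
\]
Here $\xi$ is a random tape, independent of the data, which can be reread at no cost. The maps are arbitrary and may depend on $k$ and $T$. Put
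\[
R_T(f)=\sum_{t=1}^T(\widehat y_t-y_t)^2-\sum_{t=1}^T(f(x_t)-y_t)^2 .
\]
The \emph{worst-case regret} is the supremum of $\E R_T(f)$ over all fixed sequences $(x_t,y_t)\in\mathcal X\times[-1,1]$ and all $\|f\|_{\mathcal H}\le1$. The forecaster is \emph{$K$-competitive} if $\E R_T(f)\le K\Gamma_T$ for all such sequences and functions.

We use two elementary estimates. For any vectors $z_t,z_t'$,
\begin{equation}\label{eq:logdet}
\ln\det\Bigl(I+\sum_tz_tz_t^\top\Bigr)\le2\ln\det\Bigl(I+\sum_tz_t'z_t'^\top\Bigr)+2\sum_t\|z_t-z_t'\|^2 ,
\end{equation}
because $zz^\top\preceq2z'z'^\top+2(z-z')(z-z')^\top$. If $Y$ is a Gaussian vector in $\R^p$ with covariance $\succeq s^2I$, then bounding its density gives
\begin{equation}\label{eq:gauss}
\E\exp\bigl(-\|Y-y\|^2/(2\sigma^2)\bigr)\le(\sigma/s)^p,\qquad y\in\R^p.
\end{equation}

Let $\KL$ denote relative entropy and $\Inf$ mutual information. For a random vector $v$ and a random element $W$, put
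\[
\Delta(v\mid W)=\E\,\KL(P_{v\mid W}\,\|\,\gamma),
\]
where $\gamma$ is the standard Gaussian law of the same dimension as $v$. The following facts are standard \cite{PW}:
\begin{align}
&\KL(P\|Q)\ge\E_PF-\ln\E_Qe^F,\label{eq:dv}\\
&\Delta(v\mid W,W')=\Delta(v\mid W)+\Inf(v;W'\mid W),\label{eq:cond}\\
&\Delta(v_1,\dots,v_b\mid W)=\sum_{i}\Delta(v_i\mid W,v_1,\dots,v_{i-1})\ge\sum_i\Delta(v_i\mid W),\label{eq:chain}\\
&\Inf(z_1,\dots,z_N;G)\ge\sum_i\Inf(z_i;G)\quad\text{for independent }z_i.\label{eq:super}
\end{align}
If $W'$ takes finitely many values, the last term of \eqref{eq:cond} is at most the logarithm of their number.

The next two results are needed only for Theorem~\ref{th:mercer}.

\begin{theorem}[\cite{Tropp}, Theorem 1.1; \cite{SS}, Theorem 2]\label{th:cited}
\textup{(i)} Let $z_1,\dots,z_N$ be independent random vectors in the unit ball of $\R^d$ with $\sum_i\E z_iz_i^\top=\mu I$. Then $\frac\mu2I\preceq\sum_iz_iz_i^\top\preceq2\mu I$ with probability at least $1-2de^{-\mu/8}$.

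\textup{(ii)} If $v_1,\dots,v_N\in\R^d$ satisfy $\sum_iv_iv_i^\top=I$, then some $\lfloor d/4\rfloor$ of them form a matrix whose singular values are all at least $\sqrt{d/(4N)}$.
\end{theorem}

\section{Main results}\label{sec:3}

We begin with the algorithm. Features that are expensive to describe lie near a subspace of small dimension, so only few of them can enter a dictionary.

\begin{lemma}\label{lem:alg}
Let $\Phi$ take values in the unit ball of $\R^d$, $d\le T$. There is a forecaster with $C(1+\M(1/T))\ell^2$ bits such that, on every fixed sequence,
\[
\E R_T(\langle u,\Phi(\cdot)\rangle)\le7\|u\|^2+33\,\Gamma_T,\qquad u\in\R^d.
\]
\end{lemma}

\begin{proof}
(1) \emph{Rounding the features.} Put $\varepsilon=1/T$ and $\M=\M(\varepsilon)$. For $j\ge0$, choose a subspace $V_j$ and a set of centers $\mathcal C_j$ that realize $d_\varepsilon(2^j-1)$. The centers can be taken in the unit ball. We have
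\[
\dim V_j\le2^{-j}\M,\qquad \log_2|\mathcal C_j|\le2^j,
\]
and all of $\mathcal Z$ is within $\varepsilon$ of $V_0$. Let $j_*=O(\ell)$ be the first index with $V_{j_*}=\{0\}$.

The \emph{type} of round $t$ is the least $j<j_*$ with $\dist(\Phi(x_t),V_{j+1})>\varepsilon$. Then $\Phi(x_t)$ is within $\varepsilon$ of $V_j$ and of some center in $\mathcal C_{j+1}$. Let $z_t$ be the projection of that center onto $V_j$. If there is no such $j$, then $\|\Phi(x_t)\|\le\varepsilon$ and we put $z_t=0$. In all cases
\[
\|z_t\|\le1,\qquad\|z_t-\Phi(x_t)\|\le2/T,\qquad z_t\in V:=V_0+\dots+V_{j_*},\qquad\dim V\le2\M .
\]

(2) \emph{The forecaster.} Start with $A_0=I$ and $w_1=0$. Predict $\langle w_t,z_t\rangle$, truncated to $[-1,1]$. Put
\[
e_t=\langle w_t,z_t\rangle-y_t,\qquad\beta_t=z_t^\top A_{t-1}^{-1}z_t\in[0,1].
\]
If $\beta_t\ge1/T$, let $p_t$ be the power of $1/2$ in $[\beta_t,2\beta_t)$, and with probability $p_t$ set $A_t=A_{t-1}+z_tz_t^\top/p_t$. In all other cases $A_t=A_{t-1}$.

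The vector $w_t-e_tA_t^{-1}z_t$ lies in $V$. Round each of its coordinates in a fixed orthonormal basis of $V$, randomly and without bias, to a neighboring multiple of $T^{-2}$. The result is $w_{t+1}$. If $\|w_{t+1}\|>T$, stop updating and predict $0$ from then on.

(3) \emph{Bounding the memory.} The vector $w_t$ takes $O(\M\ell)$ bits. The matrix $A_t$ is stored as the list of inserted pairs $(z_t,p_t)$, and a pair of type $j$ takes $O(2^j+\ell)$ bits.

Let $B\preceq A_{t-1}$ be $I$ plus the terms of type $j$ inserted so far. A new insertion of this type multiplies $\det B$ by at least $1+\beta_t/p_t\ge3/2$. Since always $\det B\le(1+T^2)^{\dim V_j}$, there are $O(2^{-j}\M\ell)$ such insertions. Summing over $j<j_*$ gives $O(\M\ell^2)$ bits.

(4) \emph{Bounding the regret.} Let $\Psi_t=(w_t-u)^\top A_{t-1}(w_t-u)$ and $\delta_t=\langle w_t-u,z_t\rangle$. Given the past, the mean of $A_t-A_{t-1}$ is $\preceq z_tz_t^\top$. Also $z_t^\top A_t^{-1}z_t\le\beta_t$. Since $\|A_t\|\le2T^2$ and $\dim V\le T$, rounding adds at most $1/T$ to the mean of $\Psi_{t+1}$. Expanding the square, we obtain
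\[
\E(\Psi_{t+1}\mid\text{past})-\Psi_t\le\delta_t^2-2e_t\delta_t+\beta_te_t^2+\frac1T
=(\langle u,z_t\rangle-y_t)^2-(1-\beta_t)e_t^2+\frac1T .
\]
Let $\tau\le T$ be the last round with an update. The event $\{t\le\tau\}$ is known before round $t$, so
\[
\E\Psi_{\tau+1}+\E\sum_{t\le\tau}(1-\beta_t)e_t^2\le\|u\|^2+1+\sum_{t\le T}(\langle u,z_t\rangle-y_t)^2 .
\]
For $u=0$ this gives $\Prob(\tau<T)\le(T+1)/T^2$. Hence the rounds after $\tau$ cost at most $2$ in expectation. For $t\le\tau$ we have $(\widehat y_t-y_t)^2\le(1-\beta_t)e_t^2+4\beta_t$.

If $\beta_t\ge1/T$, the conditional mean of the increment of $\ln\det A_t$ is $p_t\ln(1+\beta_t/p_t)\ge\beta_t\ln2$. By the concavity of $\ln\det$ and \eqref{eq:logdet},
\[
\E\sum_{t\le\tau}\beta_t\le1+\frac{\ln\det(I+\sum_tz_tz_t^\top)}{\ln2}\le1+\frac{2(\Gamma_T-1)+8/T}{\ln2}.
\]
Finally, replacing $z_t$ by $\Phi(x_t)$ changes the total loss of $u$ by at most $4\|u\|(\|u\|+1)\le6\|u\|^2+2$. Adding these estimates proves the lemma.
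\end{proof}

We turn to the lower bound. Let $\pi$ map $\mathcal X$ to the unit ball of $\R^d$, and let $\nu$ be a probability measure on $\mathcal X$. Draw $x_1,x_2,\dots$ independently from $\nu$ and put $z_i=\pi(x_i)$. For an integer $n\ge1$ and numbers $\eta\in(0,1/10]$, $h\ge0$, call the pair $(\pi,\nu)$ \emph{$(n,\eta,h)$-rich} if:
\begin{itemize}
\item[(R1)] every ball of radius $\eta$ contains $z_1$ with probability at most $e^{-h}$;
\item[(R2)] for some $N\le n/\eta$, with probability at least $1/2$, some $n$ of the vectors $z_1,\dots,z_N$ form a matrix with $n$ singular values in $[\eta,1/\eta]$.
\end{itemize}
Fix such a pair and put $\Lambda=\ln(1/\eta)>2.3$. Let $I_0$ be the lexicographically first index set as in (R2), or $I_0=\emptyset$ if there is none. Keep each element of $I_0$ independently with probability $1/2$, and call the resulting set $I_1$. Define
\[
X=(x_i)_{i\in I_1},\qquad U=\operatorname{span}\{z_i:i\in I_1\}.
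\]
Then $n/4\le\E|X|\le n/2$. The thinning ensures that $U$ comes close to very few other features: short linear combinations are rare, and long ones do not survive it.

\begin{lemma}\label{lem:span}
Let $z$ be a copy of $z_1$ independent of the construction above. For every integer $t\ge1$,
\[
\Prob\bigl(\dist(z,U)\le\eta^4\bigr)\le e^{-t/8}+\bigl(5(n+1)/\eta\bigr)^te^{-h}.
\]
\end{lemma}

\begin{proof}
Condition on $z_1,\dots,z_N$. Let $\sum_{i\in I_0}c_iz_i$ be the projection of $z$ onto the span of $(z_i)_{i\in I_0}$. Let $s$ be the norm of the vector $(c_i)$ after its $t$ largest coordinates in absolute value are deleted.

\emph{Case 1: $s\le\eta^2/4$.} If $\dist(z,U)\le\eta^4$, then $z$ is within $\eta^4+s/\eta\le\eta/2$ of the span of at most $t$ of the vectors $z_i$, $i\in I_0$. There are at most $(n+1)^t$ such spans. The part of the unit ball within $\eta/2$ of one of them is covered by $(5/\eta)^t$ balls of radius $\eta$. By (R1), this case contributes at most the second term.

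\emph{Case 2: $s>\eta^2/4$.} Condition also on $z$. Let $\omega$ be the $t$-th largest of the numbers $c_i^2$, and put $a_i=\min(c_i^2,\omega)$ and $A=\sum_ia_i$. Then $A\ge s^2$ and $A\ge t\omega$, so $\sum_ia_i^2\le A^2/t$. By Hoeffding's inequality, $\sum_{i\in I_0\setminus I_1}a_i\ge A/4$ with probability at least $1-e^{-t/8}$. On this event
\[
\dist(z,U)\ge\eta\Bigl(\sum_{i\in I_0\setminus I_1}c_i^2\Bigr)^{1/2}\ge\frac{\eta s}2>\frac{\eta^3}8>\eta^4.\qedhere
\]
\end{proof}

Let $0<\sigma\le\eta^4$, and let $\Pi$ be the orthogonal projection onto $U$. The hidden functions are given by the vectors
\[
g_a=(I-\Pi)\zeta_a+\sigma\Pi\zeta_a,\qquad a=1,2,\dots,
\]
where the $\zeta_a$ are standard Gaussian vectors, independent of each other and of everything above. Given $U$, the divergence of $g_a$ from $\gamma$ grows like $|X|\ln(1/\sigma)$. The next lemma shows that, given only the other vectors, it has a bound that does not depend on $\sigma$.

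\begin{lemma}\label{lem:hidden}
Let $m\ge1$ be an integer. If the probability in Lemma~\ref{lem:span} is at most $\sigma^{2m}$, then
\[
\Delta(g_a\mid g_1,\dots,g_{a-1})\le8n\Lambda,\qquad a=1,\dots,m.
\]
\end{lemma}

\begin{proof}
Put $p=2m$, $G=(g_1,\dots,g_p)$ and
\[
L(z,G)=\Bigl(\frac{\eta^4}{\sigma}\Bigr)^p\exp\Bigl(-\frac1{2\sigma^2}\sum_{a=1}^p\langle g_a,z\rangle^2\Bigr).
\]
Let $z$ be an independent copy of $z_1$. Given $z$ and $U$, the variables $\langle g_a,z\rangle$ are independent Gaussians with variance at least $\dist(z,U)^2$. Use \eqref{eq:gauss} when this distance exceeds $\eta^4$, and the bound $L\le\sigma^{-p}$ otherwise. This gives $\E L(z,G)\le2$.

Now apply \eqref{eq:dv} to the joint law of $(z_i,G)$ and the product of its marginals, with $F=\ln(1+\eta L)$. We have $F\ge0$ and $F\ge\ln(\eta L)$. When $i\in I_1$, each $\langle g_a,z_i\rangle$ has conditional second moment at most $\sigma^2$. Therefore
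\[
\Inf(z_i;G)\ge\Prob(i\in I_1)\Bigl(p\ln\frac1\sigma-4p\Lambda-\frac p2-\Lambda\Bigr)-2\eta .
\]
Sum over $i\le N\le n/\eta$. By data processing and \eqref{eq:super},
\[
\Inf(U;G)\ge\E|X|\Bigl(p\ln\frac1\sigma-4p\Lambda-\frac p2-\Lambda\Bigr)-2n .
\]
On the other hand, $\Delta(G\mid U)=p\,\E|X|\bigl(\ln\frac1\sigma-\frac{1-\sigma^2}2\bigr)$. The terms with $\ln(1/\sigma)$ cancel in \eqref{eq:cond}:
\[
\Delta(G)=\Delta(G\mid U)-\Inf(U;G)\le\frac n2\Bigl(4p\Lambda+\frac p2+\Lambda\Bigr)+2n\le8mn\Lambda .
\]
By \eqref{eq:chain}, $\Delta(G)$ is the sum of the $2m$ nonnegative numbers $\Delta(g_a\mid g_1,\dots,g_{a-1})$. They are nondecreasing in $a$, by \eqref{eq:cond} and the exchangeability of the $g_a$. Hence each of the first $m$ is at most $\Delta(G)/m$.
\end{proof}

A \emph{phase} is specified by a list $X'$ of inputs, a function $f$ and an integer $q$. Let $\overline f$ be the truncation of $f$ to $[-1/2,1/2]$. Each $x\in X'$ is shown $q$ times in a row, with fresh independent labels in $\{-1,1\}$ of mean $\overline f(x)$. The \emph{error} of the forecaster in the phase is
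\[
\mathcal L=\sum_t(\widetilde y_t-\overline f(x_t))^2,
\]
where $\widetilde y_t$ is the truncation of $\widehat y_t$ to $[-1/2,1/2]$.

\begin{lemma}\label{lem:phase}
Let $\alpha>0$ and $f=\alpha\langle w+v,\pi(\cdot)\rangle$, and let $X'$ have the same law as $X$. Suppose that a random element $W$ determines $X'$, $w$, the tape, and the round number and state at the start of the phase. Then
\[
\frac43\,\E\mathcal L\ge\E|X'|\,\ln(\alpha\eta\sqrt q)-\Delta(v\mid W)-\frac n2-\frac q2\,\E\sum_{x\in X'}(f(x)-\overline f(x))^2 .
\]
\end{lemma}

\begin{proof}
Condition on $W$, and let $P$ be the joint law of $v$ and the labels of the phase. Define a second law $Q$ as follows. The vector $v$ is standard Gaussian. Independently of it, the labels are generated one by one, and $y_t\in\{-1,1\}$ has conditional mean $\widetilde y_t$. This is possible because $\widetilde y_t$ is a function of $W$ and the earlier labels.

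The divergence between two laws on $\{-1,1\}$ with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. By the chain rule,
\[
\E\KL(P\|Q)\le\Delta(v\mid W)+\tfrac43\,\E\mathcal L .
\]
Let $\overline y_x$ be the average of the $q$ labels of $x$, and put $F=-\frac q2\sum_{x\in X'}(\overline y_x-f(x))^2$. Under $P$, given $v$, the variable $\overline y_x$ has mean $\overline f(x)$ and variance at most $1/q$. Hence
\[
\E_PF\ge-\frac n2-\frac q2\,\E_P\sum_{x\in X'}(f(x)-\overline f(x))^2 .
\]
Under $Q$, the vector $(f(x))_{x\in X'}$ is Gaussian with covariance $\succeq\alpha^2\eta^2I$ and is independent of the labels. So $\E_Qe^F\le(\alpha\eta\sqrt q)^{-|X'|}$ by \eqref{eq:gauss}. Apply \eqref{eq:dv} and average over $W$.
\end{proof}

We now join many phases into one sequence that has a good static comparator.

\begin{lemma}\label{lem:hard}
Let $(\pi,\nu)$ be $(n,\eta,h)$-rich. Suppose that $\|\langle w,\pi(\cdot)\rangle\|_{\mathcal H}\le\|w\|/\rho$ for all $w\in\R^d$, where $0<\rho\le1$. Let $J\ge1$ be an integer such that
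\begin{equation}\label{eq:J}
240\,JS\ell^3\le n(h+1),\qquad T_0:=2J^2nd\,\ell\,\rho^{-2}\eta^{-100}\le T .
\end{equation}
Then for every forecaster with $S$ bits there are a fixed sequence and a function $f$, $\|f\|_{\mathcal H}\le1$, with
\[
\E R_T(f)\ge Jn .
\]
The inputs can be taken from any given set of full $\nu$-measure, and all inputs after round $T_0$ are equal.
\end{lemma}

\begin{proof}
Put
\[
\sigma=\frac1T,\qquad\alpha=\frac{\rho}{10\sqrt{Jd\ell}},\qquad q=\lceil\alpha^{-2}\eta^{-98}\rceil .
\]
Then $\sigma\le\eta^4$, $\ell>200$ and $Jnq\le T_0$. We will define lists $X_1,\dots,X_J$, each distributed as $X$, and vectors $w_1,\dots,w_J$. Phase $j$ uses the list $X_j$ and the function $f_j=\alpha\langle w_j,\pi(\cdot)\rangle$. In the remaining rounds we repeat one fixed input $x_0$ with the label $\overline f_J(x_0)$. The comparator will be $f_J$.

Let $M_j$ be the round number and state at the start of phase $j$. It takes at most $T2^S\le e^{2S\ell}$ values.

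(1) \emph{The construction when $2S\ell\le n$.} Take $X_j=X$ and $w_j=v$ for all $j$, where $v$ is a standard Gaussian vector independent of $X$. Lemma~\ref{lem:phase} applies to phase $j$ with $w=0$ and $W=(X,\xi,M_j)$. By \eqref{eq:cond}, $\Delta(v\mid W)\le2S\ell\le n$.

(2) \emph{The construction when $2S\ell>n$.} Put $b=\lceil2S\ell/n\rceil\le4S\ell/n$ and $m=Jb$. By \eqref{eq:J}, $h+1\ge60m\ell^2$, so $h\ge30m\ell^2$. Take $t=\lceil24m\ell\rceil$ in Lemma~\ref{lem:span}. Since $5(n+1)/\eta\le T$, the probability there is at most
\[
e^{-3m\ell}+e^{25m\ell^2-h}\le e^{-2m\ell}=\sigma^{2m}.
\]
Thus Lemma~\ref{lem:hidden} applies. Split $g_1,\dots,g_m$ into blocks $G_1,\dots,G_J$ of $b$ vectors each. Draw independent uniform indices $\theta_1,\dots,\theta_J\in\{1,\dots,b\}$. Let $v_j$ be the vector number $\theta_j$ of $G_j$, and put $w_j=v_1+\dots+v_j$, $w_0=0$.

Write $G_{>j}=(G_{j+1},\dots,G_J)$. Using fresh randomness $\omega_j$, draw $X_j$ from the conditional law of $X$ given $G_{>j}$. Then $X_j$ is a function of $(G_{>j},\omega_j)$, and $(X_j,G_{>j})$ has the same law as $(X,G_{>j})$. In particular, the later increments almost vanish on $X_j$:
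\begin{equation}\label{eq:static}
\E\sum_{j=1}^Jq\sum_{x\in X_j}(f_J(x)-f_j(x))^2\le Jqn\cdot J\alpha^2\sigma^2\le T\sigma^2\le1 .
\end{equation}

Fix $j$, and let $W_0$ consist of all blocks other than $G_j$, together with $\theta_1,\dots,\theta_{j-1}$, $\omega_j$ and $\xi$. By exchangeability, \eqref{eq:chain} and Lemma~\ref{lem:hidden}, $\Delta(G_j\mid W_0)\le8bn\Lambda$.

The first $j-1$ phases do not involve $\theta_j$. Hence $\theta_j$ is independent of $(G_j,W_0,M_j)$. For $W=(W_0,M_j,\theta_j)$, relations \eqref{eq:chain} and \eqref{eq:cond} give
\[
\Delta(v_j\mid W)\le\frac1b\,\Delta(G_j\mid W_0,M_j)\le\frac{8bn\Lambda+2S\ell}b\le9n\Lambda .
\]
Lemma~\ref{lem:phase} applies to phase $j$ with this $W$, $w=w_{j-1}$ and $v=v_j$.

(3) \emph{Bounding the error in each phase.} In both constructions $w_j$ is a mixture of centered Gaussian vectors with covariance $\preceq JI$. So $\E\exp(\|w_j\|^2/(4J))\le2^{d/2}$ and $\E(\alpha\|w_j\|)^4\le1$. Let
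\[
\mathcal E=\bigl\{\max_j\|w_j\|\le5\sqrt{Jd\ell}\bigr\}.
\]
Then $\Prob(\mathcal E^c)\le J2^{d/2}e^{-25d\ell/4}\le T^{-5}$. On $\mathcal E$ we have $\|f_j\|_{\mathcal H}\le1/2$ and $\overline f_j=f_j$. By the Cauchy-Schwarz inequality, the last term in Lemma~\ref{lem:phase} is at most $\frac12qnT^{-5/2}\le\frac12$. Since $\alpha\eta\sqrt q\ge\eta^{-48}$ and $\E|X_j|\ge n/4$, the error $\mathcal L_j$ in phase $j$ satisfies
\[
\tfrac43\,\E\mathcal L_j\ge12n\Lambda-9n\Lambda-n\ge4n .
\]

(4) \emph{Bounding the regret.} Condition on all lists and vectors, and suppose that $\mathcal E$ holds. Averaging over the current label, a round of phase $j$ contributes
\[
(\widehat y_t-f_j(x_t))^2-(f_J(x_t)-f_j(x_t))^2
\]
to $R_T(f_J)$. Truncating $\widehat y_t$ can only decrease the first square. The rounds after the last phase contribute a nonnegative amount. Inequality \eqref{eq:static} holds trivially in the first construction, and $\sum_j\mathcal L_j\le T$. Therefore
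\[
\E\bigl[R_T(f_J)\mathbf 1_{\mathcal E}\bigr]\ge3Jn-T\cdot T^{-5}-1>Jn .
\]
The data were generated independently of the tape. Hence some realization of them in $\mathcal E$ has expected regret at least $Jn$.
\end{proof}

It remains to find a rich pair inside an arbitrary feature set, while keeping $\Gamma_T$ small.

\begin{theorem}\label{th:main}
For every $\delta\in(0,1]$ there are constants $c_\delta,C_\delta>0$ such that the following holds for every kernel of rank at most $d$ with $k(x,x)\le1$.
\begin{itemize}
\item[\textup{(a)}] If $T\ge d$, there is a $40$-competitive forecaster with $C(1+\M(1/T))\ln^2T$ bits.
\item[\textup{(b)}] Let $T\ge(C_\delta d)^{C_\delta}$, $\varepsilon=T^{-1/C_\delta}$ and $K\ge1$. Every $K$-competitive forecaster with $S$ bits satisfies
\[
S\ge\frac{c_\delta\,\M(\varepsilon)}{K\,d^\delta\ln^4T}.
\]
\item[\textup{(c)}] Let $T$ and $\varepsilon$ be as in \textup{(b)} with $\delta=1$. For every $r$, the worst-case regret of every forecaster with $S$ bits is at least
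\[
\frac{c\,(r+1)\,d_\varepsilon(r)^2}{S\ln^3T}-d .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:alg}. For the other parts put $L=\lceil1/\delta\rceil$ and $C_\delta=6\cdot102^L$, so that $\varepsilon\le1/(C_\delta d)$. Fix $r$ with $n_*:=d_\varepsilon(r)\ge1$; for other $r$ there is nothing to prove.

(1) \emph{A separated set that avoids small subspaces.} We select points of $\mathcal Z$ in groups of $n_*$. Each new point must be farther than $\varepsilon$ from the span of the previous points of its group, and farther than $\varepsilon$ from all points of earlier groups. This span has dimension less than $n_*$. So, by the definition of $d_\varepsilon(r)$, a group can be completed whenever the earlier groups contain fewer than $2^r$ points. We obtain a union $Z$ of complete groups, with pairwise distances greater than $\varepsilon$ and
\[
2^r\le|Z|\le(3/\varepsilon)^d.
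\]

Suppose that $p\ge1$ points of one group lie within $\varepsilon^3$ of a subspace $V$, where $p\ge2\dim V$. Their exterior product has norm greater than $\varepsilon^p$. Split each point into its components in $V$ and $V^\perp$, and expand the product. Each nonzero term has at least $p/2$ factors from $V^\perp$, so the norm is at most $2^p\varepsilon^{3p/2}\le\varepsilon^p$. This is a contradiction. Hence, for every $V$,
\begin{equation}\label{eq:spread}
|\{z\in Z:\dist(z,V)\le\varepsilon^3\}|\le\frac{2\dim V}{n_*}\,|Z| .
\end{equation}

(2) \emph{Choosing a scale.} Put $B=10(2d)^{1/L}$ and
\[
n_j=\tfrac12\,10^{-L}n_*B^j,\qquad\eta_j=\varepsilon^{3\cdot102^j},\qquad j=0,\dots,L.
\]
Let $\phi_j$ be the largest fraction of $Z$ that lies within $\eta_j$ of a subspace of dimension at most $n_j$. By \eqref{eq:spread}, $\phi_0\le10^{-L}$. Since $n_L\ge d$, $\phi_L=1$. Take the largest $j<L$ with $\phi_j\le10^{j-L}$. Then $\phi_{j+1}\ge10^{j+1-L}\ge10\phi_j$.

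Let $V$ attain $\phi_{j+1}$, and let $Z'$ be the part of $Z$ within $\eta_{j+1}$ of $V$. Then $|Z'|\ge10^{-L}2^r$. Moreover, at most one tenth of $Z'$ lies within $\eta_j$ of any subspace of dimension at most $n_j$.

(3) \emph{Checking richness.} Choose one preimage under $\Phi$ for each point of $Z'$, and let $\nu$ be uniform on these preimages. Put
\[
N=\lfloor n_j\rfloor+1,\qquad n=\lceil N/2\rceil,\qquad\eta=\eta_j^2,\qquad h=\ln|Z'| .
\]
We claim that $(\Phi,\nu)$ is $(n,\eta,h)$-rich. Property (R1) holds because a ball of radius $\eta$ contains at most one point of $Z'$.

Among $N$ independent uniform points of $Z'$, each is within $\eta_j$ of the span of the others with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ there are $n$ points for which this does not happen. They are linearly independent, so $n\le d$. They also satisfy
\[
\eta_j\max_i|c_i|\le\Bigl\|\sum_ic_iz_i\Bigr\|\le\sqrt d\,\|c\|,\qquad c\in\R^n.
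\]
Since $\sqrt d\le1/\eta_j$, this proves (R2). Note also that, as $h\ge\max(0,r\ln2-L\ln10)$,
\begin{equation}\label{eq:nh}
n\ge\tfrac14\,10^{-L}n_*,\qquad h+1\ge c_\delta'(r+1),\qquad\dim V\le2Bn .
\end{equation}

(4) \emph{Applying Lemma~\ref{lem:hard}.} Take $\rho=1$ and
\[
J=\Bigl\lfloor\frac{n(h+1)}{240S\ell^3}\Bigr\rfloor .
\]
Since $h\le d\ln(3/\varepsilon)$ and $\ell=C_\delta\ln(1/\varepsilon)$, each of the numbers $J$, $2nd$ and $\ell$ is at most $\varepsilon^{-3}\le1/\eta_j$. Therefore
\[
T_0\le\eta_j^{-204}=\eta_{j+1}^{-2}\le\eta_L^{-2}=T .
\]
So the worst-case regret is at least $Jn$: by Lemma~\ref{lem:hard} if $J\ge1$, and trivially if $J=0$. For $\delta=1$, together with \eqref{eq:nh} and $n\le d$, this proves (c).

Now let the forecaster be $K$-competitive and $J\ge1$. In the sequence of Lemma~\ref{lem:hard}, the features up to round $T_0$ lie within $\eta_{j+1}$ of $V$, and the later ones are all equal. Apply \eqref{eq:logdet}, replacing the former by their projections onto $V$. This gives
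\[
\Gamma_T\le1+2(\dim V+1)\ln(1+T)+2T_0\eta_{j+1}^2\le CBn\ell .
\]
Hence $J\le CKB\ell$, which is also true if $J=0$. By the definition of $J$,
\[
S\ge\frac{c\,n(h+1)}{KB\ell^4}.
\]
It remains to use \eqref{eq:nh} and $B\le20d^\delta$, and to maximize over $r$.
\end{proof}

\begin{remark}
Consider any sequence of kernels of ranks $d\to\infty$, and put
\[
\beta=\sup_{A>0}\ \limsup_{d\to\infty}\frac{\ln(1+\M(d^{-A}))}{\ln d}.
\]
By (a), $d^{\beta+o(1)}$ bits suffice to be $40$-competitive at every polynomial horizon $T\ge d$. By (b), for each $\beta'<\beta$ there is a polynomial horizon at which $d^{\beta'}$ bits do not suffice even to be $d^{o(1)}$-competitive. The lower bound uses a single comparator. It therefore also applies to dynamic regret algorithms whose guarantee reduces to \eqref{eq:vaw}, up to such factors, at zero path length.
\end{remark}

\begin{remark}
For well-conditioned feature sets, (c) removes the factor $d^\delta$ and needs only a worst-case regret guarantee. Suppose that $\mathcal Z$ carries a probability measure with second moment matrix $\succeq2\varepsilon^2I$, under which every ball of radius $\varepsilon$ has mass at most $2^{-h}$. If $d_\varepsilon(r)<d$, a unit vector orthogonal to the optimal subspace gives
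\[
2\varepsilon^2\le\varepsilon^2+(2^r-1)2^{-h}.
\]
Thus $d_\varepsilon(r)=d$ for $r\le\max(0,h-2\log_2(1/\varepsilon))$. Take $T=d^A$ with a sufficiently large constant $A$. By (a), (c) and \eqref{eq:Mcover}, the memory needed for worst-case regret $\widetilde O(d)$ is then as follows.
\begin{itemize}
\item \emph{Any set $\mathcal Z\subset\{\pm d^{-1/2}\}^d$ whose coordinates are orthogonal under the uniform law:} $\widetilde\Theta(d\ln|\mathcal Z|)$. Here each ball contains at most one point.
\item \emph{The kernel $\langle x,x'\rangle^p$ on the unit sphere of $\R^D$, with $p$ fixed:} $\widetilde\Theta(D^{p+1})$, whereas $d\asymp D^p$. The second moment matrix is $\succeq(D+2p)^{-p}I$ on symmetric tensors, and each ball has mass at most $2e^{-D/8}$.
\item \emph{Normalized sines and cosines with $m$ frequencies from $\{-T,\dots,T\}^D$ that are nonzero, distinct up to sign, and span $\R^D$:} $\widetilde\Theta(mD)$. Under the uniform law on the torus the features are orthogonal, and $D$ of the phases are independent and uniform.
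\end{itemize}
In general, rank times entropy is not the right answer. For the union of an $s$-dimensional unit ball and $d-s$ further orthonormal vectors, that product is $\widetilde\Theta(ds)$, while $\M(1/T)=\widetilde O(d+s^2)$.
\end{remark}

Lemma~\ref{lem:hard} does not require the kernel to have finite rank. Consider
\[
k(x,x')=\sum_{i\ge1}\lambda_i\varphi_i(x)\varphi_i(x'),\qquad\lambda_1\ge\lambda_2\ge\dots>0,\qquad|\varphi_i|\le a,
\]
where $k(x,x)\le1$ and the $\varphi_i$ are orthonormal in $L^2(\nu)$ for a probability measure $\nu$. Then $a\ge1$ and $\sum_i\lambda_i\le1$. Such kernels have a bounded random feature representation, as assumed in \cite{Rokhlin}. Put $\lambda_{>d}=\sum_{i>d}\lambda_i$ and
\[
h_d=-\ln\sup_{z\in\R^d}\nu\bigl\{x:\|d^{-1/2}(\varphi_i(x))_{i\le d}-z\|\le1/10\bigr\}.
\]
Let $H\in[0,\infty]$ be the logarithm of the least size of a $1/T$-net of $\mathcal X$ for the distance $\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H}$.

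\begin{theorem}\label{th:mercer}
Let $4\le d\le T/2$.
\begin{itemize}
\item[\textup{(a)}] There is a forecaster with $Cd\min\{d,1+H\}\ln^3T$ bits whose worst-case regret is at most $C_a(d\ln T+T\lambda_{>d}/d)$.
\item[\textup{(b)}] The worst-case regret of every forecaster with $S$ bits is at least
\[
\frac{c_a}{\ln^{51}T}\min\Bigl\{\sqrt{Td\lambda_d},\ \frac{d^2(1+h_d)}S\Bigr\}-d .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(1) \emph{The upper bound.} If $H<\infty$, first replace each input by a nearest point of the net. This changes the total loss of a comparator by at most $4$. We keep $d$ exact features and approximate the rest by random ones, as in \cite[Lemma 2]{Rokhlin}.

Using the tape, draw independent indices $\theta_1,\dots,\theta_d$ with $\Prob(\theta_l=i)=\lambda_i/\lambda_{>d}$, $i>d$. For $f=\sum_ic_i\sqrt{\lambda_i}\varphi_i$ with $\sum_ic_i^2\le1$, put
\[
\Phi(x)=\frac1a\Bigl(\bigl(\sqrt{\lambda_i}\varphi_i(x)\bigr)_{i\le d},\bigl(\sqrt{\lambda_{>d}/d}\,\varphi_{\theta_l}(x)\bigr)_{l\le d}\Bigr),\quad
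u=a\Bigl((c_i)_{i\le d},\bigl(c_{\theta_l}\sqrt{\lambda_{>d}/(d\lambda_{\theta_l})}\bigr)_{l\le d}\Bigr).
\]
Then $\|\Phi(x)\|\le1$ and $\E\|u\|^2\le a^2$. The variable $\langle u,\Phi(x)\rangle$ has mean $f(x)$ and variance at most $a^2\lambda_{>d}/d$. So the expected total loss of $u$ exceeds that of $f$ by at most $a^2T\lambda_{>d}/d$. Now apply Lemma~\ref{lem:alg} and \eqref{eq:Mcover} to $\Phi$, which has dimension $2d$.

(2) \emph{The lower bound.} Put $\pi(x)=(a\sqrt d)^{-1}(\varphi_i(x))_{i\le d}$. The norm condition of Lemma~\ref{lem:hard} holds with $\rho=\sqrt{d\lambda_d}\le1$. Let
\[
N=\lceil8a^2d\ln(4d)\rceil,\qquad\mu=\frac N{a^2d},\qquad n=\lfloor d/4\rfloor,\qquad\eta=\frac1{70a^2\ln(4d)} .
\]
Then $N\le n/\eta$. By Theorem~\ref{th:cited}(i), with probability at least $1/2$ the spectrum of $\Sigma=\sum_{i\le N}z_iz_i^\top$ lies in $[\mu/2,2\mu]$. On this event apply Theorem~\ref{th:cited}(ii) to the vectors $\Sigma^{-1/2}z_i$. It gives $n$ of the $z_i$ whose matrix has singular values in
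\[
\bigl[1/(a\sqrt8),\sqrt{2\mu}\bigr]\subset[\eta,1/\eta].
\]
Since $a\eta\le1/10$, the pair $(\pi,\nu)$ is $(n,\eta,h_d)$-rich. The largest integer $J\ge0$ allowed by \eqref{eq:J} satisfies
\[
Jn\ge\min\Bigl\{\eta^{50}\rho\sqrt{\frac{Tn}{2d\ell}},\ \frac{n^2(1+h_d)}{240S\ell^3}\Bigr\}-n .
\]
By Lemma~\ref{lem:hard}, the worst-case regret is at least $Jn$, which proves (b).
\end{proof}

\begin{remark}
Let $\lambda_i\asymp i^{-p}$ with $p>1$, and let $d_T=T^{1/(p+1)}$ be the effective dimension. Part (a) with $d\asymp d_T$ gives the usual regret $\widetilde O(d_T)$. Conversely, suppose that a forecaster has this regret. In (b) take $d=\lfloor d_T/\ln^AT\rfloor$ with a large constant $A$. The first term of the minimum is then of order $d_T\ln^{A(p-1)/2}T$, which is too large, so the second term must be $\widetilde O(d_T)$. Hence the memory needed for regret $\widetilde O(d_T)$ lies between
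\[
\widetilde\Omega\bigl(d_T(1+h_d)\bigr)\qquad\text{and}\qquad\widetilde O\bigl(d_T\min\{d_T,1+H\}\bigr).
\]
For the periodic Sobolev kernel on the circle, $H=O(\ln T)$, and the memory is $\widetilde\Theta(d_T)$. For $\varphi_i(x)=x_i$ on $\{-1,1\}^{\mathbb N}$, we have $h_d\ge cd$, and the memory is $\widetilde\Theta(d_T^2)$. The two kernels can have the same eigenvalues.
\end{remark}

\section{Conclusion}\label{sec:4}

For every kernel of finite rank, the memory needed to match VAW at polynomial horizons is determined by \eqref{eq:M}, and an encoded dictionary attains it. The lower bound allows randomization, improper predictions and unlimited computation, and it uses only fixed data sequences. In particular, for some kernels the quadratic memory of second-order methods cannot be avoided, while for others nearly linear memory is enough. Which case occurs depends on the entropy of the feature vectors outside small subspaces.

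Three questions remain open. First, the two sides of \eqref{eq:main} involve polynomially related resolutions and differ by a factor $d^\delta$. We do not know whether these losses can always be reduced to logarithms. Second, the bounds of Theorem~\ref{th:mercer} need not match for every kernel of infinite rank, so we have no complete characterization in that case. Third, we have counted only memory. The rounding step of Lemma~\ref{lem:alg} may require a search over a large net, and it would be useful to know when it can be done efficiently.

\end{document}
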